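# A Short Proof of Greedy Optimality for the k-Adaptive ℓ-Most-Vital-Arcs Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *k-adaptive ℓ-most-vital-arcs problem* ($\text{AVA}_{k,\ell}$), an interdictor prepares $k$ sets of at most $\ell$ arcs and deletes one of them after learning which of $m$ cost vectors an evader has. The objective is to maximize the evader's worst-case $s$-$t$ distance. Wrabetz, Lamperski and Prokopyev proved that, on extension-parallel graphs with $\ell=1$, a greedy algorithm that always selects so-called blocker arcs is exact. We give a short counting proof of this theorem. The graph splits into parallel branches, at most $k$ of which contain a path cheaper than the optimal value, and every greedy step taken below that value closes another such branch. In the same setting, the proof yields an algorithm that is linear in the number of input costs. We also obtain both NP-hardness theorems of those authors, for extension-parallel graphs and for series-parallel graphs with $\ell=1$, from a single set-cover reduction.

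**Keywords.** Shortest path interdiction, k-adaptability, greedy algorithms, extension-parallel graphs.

## 1 Introduction

The *ℓ-most-vital-arcs problem* ($\text{MVA}_\ell$) asks which $\ell$ arcs of a directed graph should be deleted to make the distance from a node $s$ to a node $t$ as large as possible [1]. Wrabetz, Lamperski and Prokopyev [8] introduced a version with uncertain costs and contingency plans, which is the subject of this note.

Let $G=(N,A)$ be a simple directed graph with $s,t\in N$. Throughout, a *path* means a directed $s$-$t$ path. Each *evader* $i\in[m]:=\{1,\ldots,m\}$ has a cost vector $c^{(i)}\in\mathbb R_{\ge0}^{|A|}$. A *policy* is a set of at most $\ell$ arcs, and $A_\ell$ is the set of policies. As in [8], no policy destroys all paths. Write $Z_i(G\setminus A')$ for the least $c^{(i)}$-cost of a path that avoids $A'$. The problem is

$$\max_{A^{(1)},\ldots,A^{(k)}\in A_\ell}\ \min_{i\in[m]}\ \max_{j\in[k]}\ Z_i(G\setminus A^{(j)}). \tag{$\text{AVA}_{k,\ell}$}$$

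The case $k=m=1$ is $\text{MVA}_\ell$, which is NP-hard [1] but solvable in polynomial time when $\ell=1$ or when $G$ is extension-parallel [2]. It is shown in [8] that neither restriction alone makes $\text{AVA}_{k,\ell}$ tractable unless P = NP, and that a greedy algorithm is exact when both hold.

The greedy theorem [8, Theorem 3.1] is our main concern. Its original proof, the only earlier one we know, first derives a path-containment lemma from the decomposition tree of $G$. It then clusters the evaders according to an optimal solution and treats three cases, which depend on how the greedy choices meet the clusters. We instead count the parallel branches of $G$ that contain a path cheaper than the optimal value. This removes the clusters and the case analysis, and it uses only the top level of the construction of $G$. Specifically:

- In Section 2, one reduction from set covering proves NP-hardness both on extension-parallel graphs and on series-parallel graphs with $\ell=1$. The first of these results previously relied on the strong NP-completeness of bin packing.
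- In Section 3, we prove the greedy theorem under its original hypotheses: $G$ is extension-parallel, $\ell=1$, and the algorithm selects blocker arcs. We also deduce that, for extension-parallel $G$ and $\ell=1$, an optimal solution can be found with $O(m|A|)$ operations.

No result of [8] is used in the proofs, but several ideas have earlier sources. The algorithm and the notion of a blocker arc come from [8], where the algorithm is modeled on the $k$-center method of Gonzalez [6]. Our Lemma 3.1 is a global form of the observation behind [8, Lemma 3.1]. The tree-like structure of paths in extension-parallel networks is also familiar from congestion games [5]. The construction in Section 2.2 is a slightly smaller version of the one in [8], and set covering has been used for other $k$-adaptability problems by Kurtz [7].

We recall the two graph classes.

**Definition 1.1.** A *series-parallel graph* is built from one-arc graphs, each with its tail as source and its head as sink, by two operations on otherwise disjoint graphs. *Series composition* identifies the sink of the first graph with the source of the second. *Parallel composition* identifies the two sources and identifies the two sinks. The source and sink of the final graph are $s$ and $t$.

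**Definition 1.2.** A series-parallel graph is *extension-parallel* if it has a construction in which every series composition has a one-arc graph as one of its inputs.

Sections 2 and 3 can be read independently. Section 4 contains closing remarks.

## 2 Computational complexity of $\text{AVA}_{k,\ell}$

We use the following two problems. The second is NP-complete [4], and we may assume in it that $p\ge2$.

**$\text{AVA}_{k,\ell}$-DECISION**

*Instance.* An instance of $\text{AVA}_{k,\ell}$ with integer costs, and a positive integer $\alpha$.
*Question.* Is the optimal value at least $\alpha$?

**SET COVERING**

*Instance.* Sets $S_1,\ldots,S_p\subseteq[m]$ and a positive integer $k$.
*Question.* Is $[m]$ the union of at most $k$ of these sets?

The first problem is in NP: at most $\min\{k,m\}$ policies need to be listed, and their value is checked by shortest path computations.

Given a SET COVERING instance, we keep $m$ and $k$, put $\alpha=1$, and choose a graph with $p$ *marked* arcs $e_1,\ldots,e_p$. Set $c^{(i)}_{e_q}=1$ when $i\in S_q$, and set all other costs to $0$.

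**Lemma 2.1.** *Suppose that the graph and the budget $\ell$ satisfy the following conditions.*

*(i) For each $q\in[p]$, some policy leaves only paths through $e_q$.*

*(ii) Every policy leaves a path with at most one marked arc.*

*Then the two instances have the same answer.*

*Proof.* Say that a policy $A'$ *handles* evader $i$ if $Z_i(G\setminus A')\ge1$. By (i), for each $q$ some policy handles all of $S_q$. By (ii), the evaders handled by any one policy all belong to a single $S_q$. So $k$ policies can together handle all evaders exactly when at most $k$ of the sets cover $[m]$. □

### 2.1 Extension-parallel graphs

**Theorem 2.1** ([8, Theorem 2.1]). *With $k$ and $\ell$ part of the input, $\text{AVA}_{k,\ell}$-DECISION is NP-complete on extension-parallel graphs.*

*Proof.* Take $p$ two-arc paths in parallel, let $e_q$ be the first arc of the $q$-th path, and put $\ell=p-1$. Deleting all marked arcs except $e_q$ gives condition (i) of Lemma 2.1. Condition (ii) holds because $p-1$ arcs cannot meet $p$ arc-disjoint paths. □

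### 2.2 Series-parallel graphs and unit interdiction budget

**Theorem 2.2** ([8, Theorem 2.2]). *With $k$ part of the input, $\text{AVA}_{k,1}$-DECISION is NP-complete on series-parallel graphs.*

*Proof.* Put $e_1,\ldots,e_p$ in series, and add in parallel to each $e_q$ a *bypass* of two unmarked arcs. Deleting an arc of the $q$-th bypass gives condition (i) of Lemma 2.1. For (ii), note that a policy damages at most one bypass. Follow all the intact bypasses, and use the marked arc in place of a damaged one. □

## 3 Polynomial-time algorithm for extension-parallel graphs under unit interdiction budget

From now on $\ell=1$. Deleting an arc never decreases a distance, so we may regard a solution as a set $X$ of at most $k$ arcs. Its value against evader $i$ and its objective value are

$$v_i(X):=\max\bigl(\{Z_i(G)\}\cup\{Z_i(G\setminus\{a\}):a\in X\}\bigr),\qquad f(X):=\min_{i\in[m]}v_i(X).$$

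More than $m$ policies are never useful, so we take $k\le m$, as Step 3 below requires.

**Algorithm 1** Greedy algorithm of [8]

1. $U\leftarrow\emptyset$, $\hat A\leftarrow\emptyset$
2. **for** $j=1,\ldots,k$ **do**
3. &emsp;choose $i\in[m]\setminus U$ minimizing $v_i(\hat A)$
4. &emsp;$U\leftarrow U\cup\{i\}$
5. &emsp;choose $a^{(j)}\in A$ maximizing $Z_i(G\setminus\{a^{(j)}\})$
6. &emsp;$\hat A\leftarrow\hat A\cup\{a^{(j)}\}$
7. **end for**
8. **return** $\hat A$

Since $v_i(\emptyset)=Z_i(G)$, the first iteration chooses an evader with the smallest uninterdicted distance. This convention is implicit in [8], whose proof also relies on it. Ties are broken arbitrarily, subject to the choice of a blocker arc in Step 5.

**Definition 3.1** ([8]). An arc $a$ is a *blocker* if it lies on a path $P$ such that every path sharing an arc with $P$ contains $a$.

**Lemma 3.1.** *An extension-parallel graph $G$ is a parallel composition of one or more graphs, called* branches, *each of which has a* gate, *that is, an arc lying on all paths of that branch. Every path of $G$ lies in one branch, and the blockers of $G$ are exactly the gates.*

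*Proof.* Starting from $G$, undo parallel compositions until each piece is either a single arc or a series composition with a single arc. These pieces are the branches, and the single arc is a gate. Branches share only $s$ and $t$, so every path lies in one of them.

Let $P$ be a path in a branch $H$. Every path sharing an arc with $P$ lies in $H$, so each gate of $H$ is a blocker. Conversely, every path of $H$ shares a gate with $P$, so a blocker witnessed by $P$ lies on all paths of $H$ and is a gate. □

A gate destroys every path that any other arc of its branch destroys. Hence Step 5 can always select a blocker.

**Theorem 3.1** ([8, Theorem 3.1]). *Let $G$ be extension-parallel and $\ell=1$. If Step 5 selects a blocker in every iteration, then Algorithm 1 returns an optimal solution of $\text{AVA}_{k,\ell}$.*

*Proof.* Let $A^*$ be an optimal solution and $f^*:=f(A^*)$. Call a path *cheap* for an evader if it costs that evader less than $f^*$, and call an evader *critical* if it has a cheap path. An arc *stops* a critical evader if it lies on all of that evader's cheap paths. Thus $v_i(X)<f^*$ exactly when $i$ is critical and no arc of $X$ stops $i$.

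Each critical evader $i$ is stopped by an arc of $A^*$. All its cheap paths therefore lie in the branch containing that arc, which we denote by $H_i$. Consequently:

(a) there are at most $k$ distinct branches $H_i$;

(b) every arc that stops $i$ lies in $H_i$, and every gate of $H_i$ stops $i$.

Call a branch *closed* once $\hat A$ contains one of its gates, and consider an iteration that begins with $f(\hat A)<f^*$. For its own evader, an arc chosen in Step 5 is at least as good as every arc of $A^*$, so all evaders in $U$ already have value at least $f^*$. Step 3 therefore chooses an evader $i$ with $v_i(\hat A)<f^*$, and by (b) the branch $H_i$ is not yet closed. The arc chosen in Step 5 stops $i$, so it lies in $H_i$ by (b). Being a blocker, it is a gate, and it closes $H_i$.

Thus, as long as $f(\hat A)<f^*$, each iteration closes another of the branches $H_i$. By (a) this can happen at most $k$ times, and by (b) we have $f(\hat A)\ge f^*$ once all of them are closed. Since $f(\hat A)$ never decreases, the output is optimal. □

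**Computational complexity.** The branches can be found in $O(|A|)$ time. Indeed, in a branch with more than one arc, every node other than $s$ and $t$ is connected to the junction node of the series composition without passing through $s$ or $t$. So the branches are the arc $(s,t)$, if present, and the weak components of $G-\{s,t\}$ together with their incident arcs. In each branch there is only one arc leaving $s$ or only one arc entering $t$, and such an arc is a gate. Algorithm 1 then needs only the values $Z_i(G)$ and the values $Z_i(G\setminus\{g\})$ for one gate $g$ per branch, so it runs in polynomial time.

Facts (a) and (b) also give a direct method. Define the *weight* of a branch to be the least cost of any of its paths to any evader.

**Corollary 3.1.** *Let $G$ be extension-parallel and $\ell=1$. Choosing one gate from each of $k$ branches of smallest weight, or from every branch if there are fewer than $k$, gives an optimal solution. This solution can be found with $O(m|A|)$ operations.*

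*Proof.* The branches of weight less than $f^*$ are exactly the branches $H_i$. By (a) they are all chosen, however ties are broken, and by (b) the solution has value at least $f^*$. The branches are acyclic and arc-disjoint, so their shortest paths take $O(|A|)$ operations in total per evader. The $k$ smallest weights are then found by linear-time selection [3]. □

## 4 Conclusion

For extension-parallel graphs and $\ell=1$, the greedy theorem of [8] comes down to closing at most $k$ branches, one per iteration. The two hardness theorems show where this argument ends. With a larger budget, or with general series compositions, a policy can steer the evader onto any one of $p$ marked arcs, and choosing $k$ policies then encodes set covering.
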